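\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bTh}{\mathbf{\Theta}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vect}{vec}

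\begin{document}

\title{\textbf{A Short Proof of $\Ot(1/\epsilon)$ Sample Complexity for
Set-membership Identification of Bilinear Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantee of Yi, Lu and Yu
for set-membership identification of marginally stable bilinear systems with
bounded symmetric log-concave noise. The argument is a union bound over rows and
directions, and it needs no persistent excitation, Gram matrix concentration or
stopping times. We recover their theorem with its constants. For $n$ states, $m$
inputs and error $\epsilon$, the same argument lowers the sample complexity from
$\Ot(n^{3.5}m^5/\epsilon)$ to $\Ot(n^{1.5}m^2/\epsilon)$.
\end{abstract}

\section{Introduction}
A robust controller designed from data must work for every model that the data
have not ruled out. It therefore matters how fast this set of models shrinks
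along a trajectory.

For linear systems, least squares reaches error $\epsilon$ after
$\Ot(1/\epsilon^2)$ samples\footnote{The notation $\Ot$ refers to small
$\epsilon$ and hides logarithmic factors. When counting powers of $n$ and $m$, we
hold fixed the input and noise parameters and the growth exponent $r$ of
Lemma~\ref{lem:PMS}, as in the count of \cite{YLY}.} \cite{Simchowitz}. Bounded
noise with enough mass near the boundary of its support permits the faster rate
$\Ot(1/\epsilon)$, which is minimax optimal and which least squares does not
attain \cite{Zeng}.

Set-membership estimation (SME) keeps every parameter that is compatible with the
data and the noise bound. Its probabilistic analysis began with deterministic
regressors \cite{Bai,Akcay}. For linear dynamics, asymptotic convergence was
studied in \cite{Lu2021,Lu2023}, and Li et al.\ \cite{Li} proved the
$\Ot(1/\epsilon)$ rate under the block martingale small-ball (BMSB) condition of
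\cite{Simchowitz}. Later work covers convex noise sets \cite{Xu} and analytic
nonlinear systems \cite{Musavi}.

Bilinear systems have mostly been studied through least squares
\cite{Sattar2022,Sattar2026}. Yi, Lu and Yu \cite[Theorem~1]{YLY} obtained the
$\Ot(1/\epsilon)$ rate for SME in this class, even when the state grows
polynomially. Their proof, the only one of that theorem known to us, follows the
two-stage scheme of \cite{Li}. The first stage cuts the trajectory into long
blocks and proves persistent excitation (PE), meaning that the Gram matrix of
every block is uniformly positive definite. It uses a martingale lower-tail
inequality and a net of regressor directions. The second stage takes another net,
now of matrices, and uses stopping times to select one informative sample from
each block.

In this paper, we show that the first stage and the stopping times can be
removed. PE provides excitation in all directions at once, but a union bound over
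directions needs it in only one direction at a time. For a fixed direction and a
fixed row of the parameter, we wait for a sample whose regressor is large in that
direction and whose noise is close to the matching face of the noise set. Such a
sample bounds the error. Whatever the past, it occurs within two steps with
probability at least of order $\epsilon$. This gives Theorem~\ref{thm:main}, from
which the theorem of \cite{YLY} follows as Corollary~\ref{cor:YLY}.

Several ingredients are not new. The use of noise samples near the boundary is
classical \cite{Bai,Akcay}, and it also underlies the analysis of the Chebyshev
estimator in \cite{YiNeykov}. The closest argument to ours is that of Powell and
Whitehouse \cite[Theorem~5.5]{PW}. They apply a net and a union bound, borrowed
from the theory of random coverings, directly to regression with \emph{i.i.d.}
unit-norm regressors and uniform noise. Choosing the face by the sign of the
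regressor comes from \cite{Li}, and truncating the regressors by Markov's
inequality comes from \cite{YLY}. Our contribution is to make the direct argument
work along a dependent trajectory, row by row, by conditioning over two steps. We
also prove the two facts about the dynamics that it requires, so no result of
these papers is assumed.

\section{Problem Setup}
This section recalls the model, the estimator and the hypotheses of \cite{YLY},
in the notation of that paper.

\subsection{Bilinear Dynamical System Model}
The state $\bx_t\in\R^n$, input $\bu_t\in\R^m$ and noise $\bw_t\in\R^n$ obey
\begin{align}
\bx_{t+1}=\bA\bx_t+\sum\nolimits_{i=1}^m \bu_t[i]\,\bB_i\bx_t+\bw_t
=\bTh_\star\bz_t+\bw_t,
\qquad
\bz_t:=\begin{bmatrix}\bx_t\\ \bu_t\otimes\bx_t\end{bmatrix}.
\label{eq:system}
\end{align}
Here $[i]$ selects a coordinate, the regressor $\bz_t$ has dimension
$n_z:=n+nm$, and $\bTh_\star:=[\bA\ \bB_1\ \cdots\ \bB_m]\in\R^{n\times n_z}$ is
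the unknown parameter. Throughout, $\E\|\bx_0\|_2^2<\infty$, and the triple
$(\bx_0,\bu_0,\bw_0)$ and the vectors $\bu_1,\bw_1,\bu_2,\bw_2,\ldots$ are
mutually independent.

\subsection{Set-membership Identification}
Given the noise bound $w_{\max}$ and $T$ transitions, SME returns the feasible set
\begin{align*}
\mathbb{S}_T:=\big\{\bTh\in\R^{n\times n_z}:\
\|\bx_{t+1}-\bTh\bz_t\|_\infty\le w_{\max}\ \text{ for } 0\le t\le T-1\big\}.
\end{align*}
Its size is measured by
$\diam(\mathbb{S}_T):=\sup_{\bTh,\bTh'\in\mathbb{S}_T}\|\bTh-\bTh'\|_F\in[0,\infty]$.

\subsection{Assumptions and Definitions}

\begin{assumption}[Input process]\label{ass:input}
The inputs are i.i.d.\ and centered, with covariance $\sigma_u^2\mathbf{I}_m$,
$\sigma_u>0$, and with $\|\bu_t\|_\infty\le u_{\max}$ almost surely.
\end{assumption}

\begin{assumption}[Bounded noise model]\label{ass:noise}
The noise vectors are i.i.d.\ and centered, with covariance
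$\Sigma_w\succeq\sigma_w^2\mathbf{I}_n$, $\sigma_w>0$, and with
$\|\bw_t\|_\infty\le w_{\max}$. The projection of $\bw_t$ on each unit vector has
an even log-concave density.
\end{assumption}

\begin{assumption}[Boundary mass of noise]\label{ass:boundary}
For some $c_w>0$ and $\epsilon_0\in(0,w_{\max}]$, we have
$\Prob(b\,\bw_t[j]\ge w_{\max}-\delta)\ge c_w\delta$ whenever $j\in[n]$,
$b\in\{\pm1\}$ and $0<\delta\le\epsilon_0$.
\end{assumption}

For $t\ge1$, let $\F_t:=\sigma(\bx_0,\bw_0,\ldots,\bw_{t-1},\bz_1,\ldots,\bz_t)$.
Then $\F_t$, $\bw_t$ and $\bu_{t+1}$ are mutually independent. We need the BMSB
condition of \cite{Simchowitz} only for blocks of length one.

\begin{definition}[BMSB condition]
Let $k_z>0$ and $p_z\in(0,1]$. The regressors are
$(1,k_z^2\mathbf{I}_{n_z},p_z)$-BMSB if
\begin{align}
\Prob\big(|\bv^\top\bz_{t+1}|\ge k_z\mid\F_t\big)\ge p_z
\quad\text{for all $t\ge1$ and all unit vectors $\bv\in\R^{n_z}$.}
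\label{eq:BMSB}
\end{align}
\end{definition}

Finally, write $\rho(\cdot)$ for the spectral radius, and set
\begin{align*}
\tilde{\bA}:=\bA\otimes\bA+\sigma_u^2\sum\nolimits_{i=1}^m\bB_i\otimes\bB_i,
\qquad \mu:=\min\{1,\sigma_u^2\},
\qquad U:=1+mu_{\max}^2 .
\end{align*}
Under Assumption~\ref{ass:input}, $\tilde{\bA}$ is the augmented matrix of
\cite{YLY}.

\section{Finite Sample Analysis}
The dynamics enter through two facts. The first is that the regressors grow at
most polynomially. Its proof is the standard second-moment recursion
\cite{Kubrusly}, as in \cite[Lemma~1]{YLY}.

\begin{lemma}[Polynomial mean-square growth]\label{lem:PMS}
Under Assumptions~\ref{ass:input} and~\ref{ass:noise}, if
$\rho(\tilde{\bA})\le1$, then for some $C_z\in(0,\infty)$ and
$r\in\{0,\ldots,n^2\}$,
\begin{align}
\E\|\bz_t\|_2^2\le C_z(1+t^r)\quad\text{for all } t\ge1 .
\label{eq:PMS}
\end{align}
\end{lemma}

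\begin{proof}
Let $\Sigma_t:=\E[\bx_t\bx_t^\top]$, which is finite because the inputs and the
noise are bounded. For $t\ge1$ the vectors $\bx_t,\bu_t,\bw_t$ are independent, so
$\Sigma_{t+1}=\bA\Sigma_t\bA^\top+\sigma_u^2\sum_i\bB_i\Sigma_t\bB_i^\top+\Sigma_w$.
Hence
\begin{align*}
\vect(\Sigma_t)=\tilde{\bA}^{t-1}\vect(\Sigma_1)
+\sum\nolimits_{i=0}^{t-2}\tilde{\bA}^i\vect(\Sigma_w).
\end{align*}
By the Jordan form of the $n^2\times n^2$ matrix $\tilde{\bA}$, these $t$ terms
are uniformly $\mathcal{O}(t^{n^2-1})$. Since
$\|\bz_t\|_2^2=(1+\|\bu_t\|_2^2)\|\bx_t\|_2^2$, we get
$\E\|\bz_t\|_2^2\le U\operatorname{tr}(\Sigma_t)=\mathcal{O}(t^{n^2})$.
\end{proof}

The second fact is that each fixed direction is excited with constant
probability.

\begin{lemma}[BMSB for $\bz_t$]\label{lem:BMSB}
Under Assumptions~\ref{ass:input} and~\ref{ass:noise}, condition \eqref{eq:BMSB}
holds with $k_z=\sigma_w\sqrt{\mu}/4$ and $p_z=\mu/(4U)$.
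\end{lemma}

\noindent\textit{Proof Sketch.}
Given the past and the next input, $\bv^\top\bz_{t+1}$ is a shifted symmetric
log-concave variable. With probability at least $\mu/(2U)$ over the input, its
density is at most $1/(4k_z)$, so that at most half of its mass lies in
$(-k_z,k_z)$. Appendix~\ref{app:BMSB} gives the full proof.

\medskip
The explicit constants in \cite{YLY} are the same $k_z$ and the smaller value
$p_z=3\mu/(128U)$, so Lemma~\ref{lem:BMSB} gives \eqref{eq:BMSB} for those
constants too. We can now state the main result.

\begin{theorem}[Sample complexity guarantee]\label{thm:main}
Let Assumptions~\ref{ass:input}--\ref{ass:boundary} hold and let
$\rho(\tilde{\bA})\le1$. Fix any constants $k_z,p_z,C_z,r$ that satisfy
\eqref{eq:BMSB} and \eqref{eq:PMS}. For $\eta\in(0,1)$ and $\epsilon>0$, put
\begin{align*}
M:=\sqrt{\frac{6C_zT^{r+1}}{\eta}},\qquad
\delta:=\min\Big\{\frac{k_z\epsilon}{4\sqrt n},\,\epsilon_0\Big\},\qquad
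q:=p_zc_w\delta .
\end{align*}
Then $\Prob(\diam(\mathbb{S}_T)>\epsilon)\le\eta$ as soon as
\begin{align}
T\ge 2+\frac{2}{q}\left(\log\frac{2n}{\eta}
+n_z\log\Big(1+\frac{4M}{k_z}\Big)\right).
\label{eq:T}
\end{align}
\end{theorem}

\begin{proof}
We use only the set $I$ of even times in $\{2,\ldots,T-1\}$. Note that
$(T-2)/2\le|I|\le T/2$.

\smallskip
\emph{Step 1: one row and one direction.}
Fix $j\in[n]$ and a unit vector $\bv\in\R^{n_z}$. Let $b_t\in\{\pm1\}$ be the
sign of $\bv^\top\bz_t$, with $b_t=1$ at zero. Call a time $t\in I$ a
\emph{witness} for $(j,\bv)$ if
\begin{align*}
b_t\,\bv^\top\bz_t\ge k_z
\qquad\text{and}\qquad
b_t\,\bw_t[j]\ge w_{\max}-\delta .
\end{align*}
Given $\F_{t-1}$, the first inequality has probability at least $p_z$ by
\eqref{eq:BMSB}. That inequality and $b_t$ are determined by $\F_t$, while
$\bw_t$ is independent of $\F_t$. So, given $\F_t$, the second inequality has
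probability at least $c_w\delta$ by Assumption~\ref{ass:boundary}. By the tower
rule,
\begin{align*}
\Prob(t\text{ is a witness}\mid\F_{t-1})\ge q .
\end{align*}
Whether an earlier time $s\in I$ is a witness depends only on $(\bz_s,\bw_s)$,
which is $\F_{t-1}$-measurable because $s\le t-2$. Conditioning successively, we
find that $(j,\bv)$ has no witness with probability at most
$(1-q)^{|I|}\le e^{-q(T-2)/2}$.

\smallskip
\emph{Step 2: union bound.}
Let $\mathcal{V}$ be a maximal set of unit vectors in $\R^{n_z}$ whose pairwise
distances exceed $k_z/(2M)$. Every unit vector is then within $k_z/(2M)$ of
$\mathcal{V}$. The balls of radius $k_z/(4M)$ around the points of $\mathcal{V}$
are disjoint and lie in a ball of radius $1+k_z/(4M)$, so comparing volumes gives
$|\mathcal{V}|\le(1+4M/k_z)^{n_z}$. By Step~1 and \eqref{eq:T},
\begin{align*}
\Prob\big(\text{some }(j,\bv)\in[n]\times\mathcal{V}\text{ has no witness}\big)
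\le n|\mathcal{V}|\,e^{-q(T-2)/2}\le\frac{\eta}{2}.
\end{align*}
By Markov's inequality and \eqref{eq:PMS},
\begin{align*}
\Prob\Big(\max_{t\in I}\|\bz_t\|_2>M\Big)
\le\sum_{t\in I}\frac{\E\|\bz_t\|_2^2}{M^2}
\le\frac{C_zT^{r+1}}{M^2}=\frac{\eta}{6}.
\end{align*}

\emph{Step 3: witnesses bound the error.}
Suppose that neither of these two events occurs. Take any $\bTh\in\mathbb{S}_T$,
and let $\gamma^\top$ be a nonzero row of $\bTh_\star-\bTh$, say row $j$. Choose
$\bv\in\mathcal{V}$ within $k_z/(2M)$ of $\gamma/\|\gamma\|_2$, and a witness $t$
for $(j,\bv)$. As $\|\bz_t\|_2\le M$, we have
$b_t\gamma^\top\bz_t\ge(k_z-k_z/2)\|\gamma\|_2$. By \eqref{eq:system}, coordinate
$j$ of $\bx_{t+1}-\bTh\bz_t$ equals $\bw_t[j]+\gamma^\top\bz_t$, so feasibility
gives
\begin{align*}
w_{\max}\ \ge\ b_t\,\bw_t[j]+b_t\,\gamma^\top\bz_t
\ \ge\ w_{\max}-\delta+\frac{k_z}{2}\|\gamma\|_2 .
\end{align*}
Thus every row has norm at most $2\delta/k_z\le\epsilon/(2\sqrt n)$. It follows
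that $\|\bTh-\bTh_\star\|_F\le\epsilon/2$ for all $\bTh\in\mathbb{S}_T$, and so
$\diam(\mathbb{S}_T)\le\epsilon$.
\end{proof}

To recover the theorem of Yi, Lu and Yu, we only have to check that their
condition on $T$ implies \eqref{eq:T}. The constants have the same meaning in
both papers. In particular, \cite{YLY} introduces $C_z$ through the inequality
\eqref{eq:PMS}.

\begin{corollary}[Theorem~1 of \cite{YLY}]\label{cor:YLY}
In the setting of Theorem~\ref{thm:main}, let
$0<\epsilon\le16\sqrt n\,\epsilon_0/(k_zp_z)$, and put
\begin{align*}
\epsilon_z&:=\min\Big\{\frac{k_z^2p_z^2\eta}{192C_zT^{r+1}},\frac14\Big\},
& L_z&:=1+\log\frac{1632T}{\eta}+5n_z\log\frac{n_z}{\epsilon_z},\\
\epsilon_\gamma&:=\min\Big\{\frac{k_zp_z\sqrt\eta}{16\sqrt{6nC_zT^{r+1}}},\frac14\Big\},
& L_\gamma&:=1+\log\frac{1632}{\eta}+5nn_z\log\frac{nn_z}{\epsilon_\gamma}.
\end{align*}
If $T\ge\dfrac{256\sqrt n}{k_zp_z^3c_w\epsilon}L_zL_\gamma$, then
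$\Prob(\diam(\mathbb{S}_T)>\epsilon)\le\eta$.
\end{corollary}

\begin{proof}
The range of $\epsilon$ and $p_z\le1$ give $\delta\ge k_zp_z\epsilon/(16\sqrt n)$.
Since $L_z\ge1$, the hypothesis yields $T\ge16L_\gamma/q$. Next,
$\epsilon_\gamma\le\min\{k_z/(16M),1/4\}$, so $1+4M/k_z\le1/\epsilon_\gamma$. The
bracket in \eqref{eq:T} is therefore at most
$\log(2/\eta)+n_z\log(n/\epsilon_\gamma)\le L_\gamma$. As $q\le1\le L_\gamma$,
the right side of \eqref{eq:T} is at most $4L_\gamma/q\le T$, and
Theorem~\ref{thm:main} applies.
\end{proof}

For $\epsilon\le4\sqrt n\,\epsilon_0/k_z$, condition \eqref{eq:T} asks for
$\Ot\big(\sqrt n\,n_z/(k_zp_zc_w\epsilon)\big)$ samples. Since $1/p_z$ is of
order $m$ in Lemma~\ref{lem:BMSB}, this is $\Ot(n^{1.5}m^2/\epsilon)$, compared
with $\Ot(n^{3.5}m^5/\epsilon)$ in Corollary~\ref{cor:YLY}. One factor of $n$ is
saved by covering rows instead of matrices. The rest is saved by avoiding PE.

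The proof of Theorem~\ref{thm:main} uses the bilinear structure only through
\eqref{eq:BMSB} and \eqref{eq:PMS}. Under Assumption~\ref{ass:boundary}, it thus
applies also to the linear systems of \cite{Li}, whose regressors are bounded and
BMSB by hypothesis. With $n_z=n+m$, it gives diameter $\Ot(\sqrt n\,n_z/T)$ in
place of the $\Ot(n^{1.5}n_z^2/T)$ of \cite[Corollary~3.2]{Li}.

\section{Conclusion}
This paper derived the $\Ot(1/\epsilon)$ guarantee for SME on bilinear systems
from a two-step probability estimate and a single net. The proof keeps the
hypotheses of \cite{YLY} and needs fewer samples. The estimator is unchanged, so
we refer to \cite{YLY} for simulations. We have not determined whether the new
dependence on $n$ and $m$ is optimal.

\section{Appendix}

\subsection{\texorpdfstring{Lemma~\ref{lem:BMSB}: BMSB for $\bz_t$}{Lemma 2: BMSB}}
\label{app:BMSB}
As in \cite{Sattar2022,YLY}, we treat the input and the noise separately. For the
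noise, \cite{YLY} combines a shift comparison, the Paley--Zygmund inequality and
a fourth-moment bound. We replace all three by a classical inequality of Hensley
\cite{Hensley}, whose proof we include.

\begin{lemma}[Density bound, \cite{Hensley}]\label{lem:density}
An even log-concave density $f$ on $\R$ with variance $s^2$ satisfies
$f\le1/\sqrt{2s^2}$.
\end{lemma}

\begin{proof}
We have $f(y)^2=f(y)f(-y)\le f(0)^2$, so $f$ is largest at $0$. Concavity of
$\log f$ gives $f(0)f(a+b)\le f(a)f(b)$ for $a,b\ge0$. Using this twice,
$f(0)^2f(a+b+c)\le f(a)f(b)f(c)$ for $a,b,c\ge0$. Integrate over $[0,\infty)^3$.
The left side gives $f(0)^2\int_0^\infty\frac{y^2}{2}f(y)\,dy=f(0)^2s^2/4$, and
the right side gives $1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BMSB}]
Fix $t\ge1$, split the unit vector $\bv$ into blocks
$\bv_0,\ldots,\bv_m\in\R^n$, and set
$\bh:=\bv_0+\sum_{i=1}^m\bu_{t+1}[i]\,\bv_i$. Then
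\begin{align*}
\bv^\top\bz_{t+1}=\bh^\top\bx_{t+1}=\bh^\top\bTh_\star\bz_t+\bh^\top\bw_t ,
\end{align*}
and $\F_t$, $\bh$ and $\bw_t$ are mutually independent. We have
$\|\bh\|_2^2\le U$ by the Cauchy--Schwarz inequality, and
$\E\|\bh\|_2^2=\|\bv_0\|_2^2+\sigma_u^2\sum_{i=1}^m\|\bv_i\|_2^2\ge\mu$. Hence
$\mu\le\mu/2+U\,\Prob(\|\bh\|_2^2\ge\mu/2)$, that is,
$\Prob(\|\bh\|_2^2\ge\mu/2)\ge\mu/(2U)$.

Now condition on $\F_t$ and on a value of $\bh$ with $\|\bh\|_2^2\ge\mu/2$. The
term $\bh^\top\bTh_\star\bz_t$ is then constant, and $\bh^\top\bw_t$ has an even
log-concave density with variance at least $\sigma_w^2\mu/2=8k_z^2$. By
Lemma~\ref{lem:density}, the conditional density of $\bv^\top\bz_{t+1}$ is at
most $1/(4k_z)$, so $|\bv^\top\bz_{t+1}|\ge k_z$ with conditional probability at
least $1/2$. Averaging over $\bh$ gives \eqref{eq:BMSB} with $p_z=\mu/(4U)$.
\end{proof}

\end{document}
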